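\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\br}[1]{\langle #1\rangle}
\let\epsilon=\varepsilon
\let\hat=\widehat
\let\tilde=\widetilde
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Stein Estimation Beyond Infinite Divisibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the noise laws on $\R^d$ for which Stein's identity can be solved for every Lipschitz function, with bounds uniform in the location parameter. A first moment bound on the solutions forces a second moment bound, and sharp thresholds appear for Gaussian mixtures.
\end{abstract}

\noindent{\small {\it AMS subject classifications.} Primary 62F10, 60E10; Secondary 60E07, 42B15.\\
{\it Key words.} Unbiased risk estimation, Stein identity, Gaussian mixtures.}

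\bigskip

Suppose that a point $\theta\in\R^d$ is observed as $X+\theta$, where the noise $X$ has a known law $\mu$. The estimator $x+G(x)$ has risk
\[
E|X+G(X+\theta)|^2=E|X|^2+E|G(X+\theta)|^2+2\sum_{j=1}^d EX_jG_j(X+\theta).
\]
For $\mu=N(0,\sigma^2I)$, Stein (\cite{S}) rewrites the last sum as $\sigma^2E\,\mathrm{div}\,G(X+\theta)$, and the risk becomes the mean of an observable quantity. To do likewise for another law, one needs, for each coordinate $g$ of $G$, a vector valued $h$ which does not depend on $\theta$ and satisfies
\begin{equation}\label{stein}
Eh(X+\theta)=EXg(X+\theta).
\end{equation}

Averkamp and Houdr\'e (\cite[Theorem 2]{AH}) solve (\ref{stein}) for Lipschitz $g$ and centered infinitely divisible densities on $\R$ with finite variance. Their solution $h=K(g)$ is bounded, and $K$ commutes with translations. Arras and Houdr\'e (\cite[Theorem 3.1]{ArH1}, \cite[Theorem 2.1]{ArH2}), building on \cite{HPS}, treat bounded Lipschitz $g$ and infinitely divisible laws on $\R^d$ with a finite mean. They also prove a converse, in which $K$ is assumed to come from a L\'evy measure. Outside this class, Fathi, Goldstein, Reinert and Saumard (\cite{FGRS}) bound the bias of the Gaussian formula. Raphan and Simoncelli (\cite{RS}) and Torres (\cite{T}) study the dual operator, which acts on marginal densities and exists as soon as the Fourier transform of $\mu$ has no zeros. As we shall see, the absence of zeros is not enough for (\ref{stein}).

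Below we give necessary and sufficient conditions, with no assumption on the form of $h$ and none on $\mu$ beyond a finite mean. Theorem~\ref{main} describes the laws for which (\ref{stein}) always has a uniformly locally integrable solution. It shows that the solution is then square integrable in the same sense, and exists for all $g$ in a Sobolev class. Theorem~\ref{bounded} describes the laws for which the solution is bounded. By Theorem~\ref{mix}, the two classes are distinct, and the smaller one already contains laws which are not even quasi-infinitely divisible.

Let us fix some notation. Put $\br x=1+|x|$, $w(x)=\br x^{-d-1}$, $e_t(x)=e^{it\cdot x}$ and $Q=[0,1]^d$. Functions and measures may be complex. For a finite measure, or an integrable function, $\nu$, let
\[
\hat\nu(t)=\int e_t\,d\nu,\qquad (\nu\star g)(y)=\int g(y+x)\,\nu(dx).
\]
Then $\nu\star e_t=\hat\nu(t)e_t$ and $\nu\star(\nu'\star g)=(\nu*\nu')\star g$. With $\tilde\mu(dx)=x\mu(dx)$, equation (\ref{stein}) reads $\mu\star h=\tilde\mu\star g$. So, as observed in \cite{AH}, $K$ should have the symbol
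\[
\kappa(t)=\frac{\nabla\hat\mu(t)}{i\hat\mu(t)}.
\]
Let $L^p_u$ be the space normed by $\|h\|_{(p)}=\sup_a\|h\|_{L^p(a+Q)}$. For $h\in L^p_u$, the function $\nu\star h$ is defined a.e., and $\|\nu\star h\|_{(p)}\le\|\nu\|\,\|h\|_{(p)}$. Let $BL$ be the Banach space of bounded Lipschitz functions, normed by $\|g\|_\infty+\|\nabla g\|_\infty$. Let $H\supset BL$ be the space of weakly differentiable $g$ such that
\[
\|g\|_H^2:=\sup_aJ_g(a)<\infty,\qquad J_g(a):=\int_{a+Q}\big(|g|^2+|\nabla g|^2\big).
\]

Our criterion is local in the frequency variable. For $n\in\Z^d$, let $I_n=n+(-1,1)^d$ and $\mathcal S_n=\{\hat u:u\in C_c^\infty(I_n)\}$. By the spectrum of $\hat u$ we mean the support of $u$. If $\beta$ is a Schwartz function with $\hat\beta=1$ on $I_0$, any bounded $v$ with spectrum in $I_n$ satisfies $v=(e_{-n}\beta)\star v$. This gives Bernstein's inequality in the form
\begin{equation}\label{bern}
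|v|+\br n^{-1}|\nabla v|\le C\,w\star|v|.
\end{equation}
For a continuous $\sigma:\R^d\to\mathbb C$ and $v=\hat u\in\mathcal S_n$, put $\sigma[v]=\int\sigma u$. Thus $\sigma[v]=\int v\,d\nu$ whenever $\sigma=\hat\nu$ on $I_n$. Let $A(\sigma)\in[0,\infty]$ be the least constant such that
\begin{equation}\label{square}
\sum_n\br n^{-2}|\sigma[v_n]|^2\le A(\sigma)^2\sup_x\sum_n|v_n(x)|^2
\end{equation}
for all finite families $v_n\in\mathcal S_n$. Finally, fix a Schwartz function $\eta$ with $\hat\eta\in C_c^\infty(I_0)$ and $\sum_n\hat\eta(\cdot-n)=1$, and let $\eta_n=e_{-n}\eta$.

We first record what the finiteness of $A(\sigma)$ provides. Part 1 below is an instance of Pietsch's domination argument (see \cite[Chapter 2]{DJT}). Part 2 relies on the classical square function estimate for congruent frequency cubes (see \cite{RdF}).

\begin{theorem}\label{prelim}
Let $\sigma$ be continuous and let $0\le A<\infty$.
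\begin{enumerate}
\item $A(\sigma)\le A$ if and only if there are a positive measure $\omega$ of mass at most $1$ and functions $a_n$, with $\|a_n\|_{L^2(\omega)}\le A\br n$, such that $\sigma=\hat{a_n\omega}$ on $I_n$ for all $n$.
\item In that case, let $k_n\in L^1$ be given by $\hat k_n=\sigma\hat\eta_n$. For $g\in H$, the series $T_\sigma g=\sum_nk_n\star g$ converges in $L^2_{\rm loc}$, and
\begin{equation}\label{weighted}
\int_{a+Q}|T_\sigma g|^2\le A^2\int J_g(a+x)W(x)\,dx,\qquad a\in\R^d.
\end{equation}
Here $W\ge0$ depends on neither $g$ nor $a$, and $\int W\le C(d)$. Every finite partial sum satisfies the same bound.
\end{enumerate}
\end{theorem}

\begin{proof}
1. The representation gives $|\sigma[v_n]|^2\le A^2\br n^2\int|v_n|^2d\omega$, and so $A(\sigma)\le A$.

Conversely, let $A(\sigma)\le A$ and take finitely many $v_{n,l}\in\mathcal S_n$. For each $n$ there is a unit vector $(c_l)$ such that $v_n=\sum_lc_lv_{n,l}$ satisfies $|\sigma[v_n]|^2=\sum_l|\sigma[v_{n,l}]|^2$. Also $|v_n|^2\le\sum_l|v_{n,l}|^2$. By (\ref{square}), the function
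\[
\sum_{n,l}\Big(A^2|v_{n,l}(\cdot)|^2-\br n^{-2}|\sigma[v_{n,l}]|^2\Big)
\]
has a nonnegative maximum on the compact space $\R^d\cup\{\infty\}$. These functions form a convex cone, disjoint from the open cone of strictly negative continuous functions. Separating the two cones, we get a probability measure under which each of them has a nonnegative integral. Its restriction $\omega$ to $\R^d$ satisfies $|\sigma[v]|\le A\br n\|v\|_{L^2(\omega)}$ on $\mathcal S_n$. Hence $\sigma[v]=\int va_n\,d\omega$ for some $a_n$ of norm at most $A\br n$. Writing $v=\hat u$, with $u\in C_c^\infty(I_n)$ arbitrary, gives $\sigma=\hat{a_n\omega}$ on $I_n$.

2. Let $g_n=\eta_n\star g$. Up to a constant factor, the $g_n(y)$ are the Fourier coefficients of the $2\pi$--periodization of $z\mapsto g(y+z)\eta(z)$. Since $|\eta|+|\nabla\eta|\le Cw$, Parseval's identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{pars}
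\sum_n\br n^2|g_n(y)|^2\le C\,w\star(|g|^2+|\nabla g|^2)(y)\le C\,(w\star J_g)(y).
\end{equation}
Next, $k_n=(a_n\omega)*\eta_n$, so that $|k_n\star g|^2\le A^2\br n^2\,\omega\star|g_n|^2$. Fix $\Phi\in\mathcal S_0$ with $|\Phi|\ge1$ on $Q$. The functions $\Phi(\cdot-a)(k_n\star g)$ are in $L^2$, with spectra in $n+(-2,2)^d$, and no point lies in more than $4^d$ of these cubes. By Plancherel's theorem, for finite $\Lambda\subset\Z^d$,
\[
\int_{a+Q}\Big|\sum_{n\in\Lambda}k_n\star g\Big|^2
\le4^dA^2\iint|\Phi(y)|^2\sum_{n\in\Lambda}\br n^2|g_n(a+y+x)|^2\,\omega(dx)\,dy .
\]
With (\ref{pars}), this proves both the convergence and (\ref{weighted}), for $W=C|\Phi|^2*\omega*w$.
\end{proof}

We shall also use Wiener's lemma (see \cite[Chapter 1]{ReS}): if $\zeta\in C_c^\infty$ and $\hat\mu$ does not vanish on the support of $\zeta$, then $\zeta/\hat\mu$ is the Fourier transform of an integrable function. Fix $\zeta\in C_c^\infty$ equal to $1$ on the unit ball. When $\hat\mu$ has no zeros, we can thus define integrable functions $\rho_R$, $r_R$, $q_R$, for $R\ge1$, by
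\[
\hat\rho_R=\zeta(\cdot/R),\qquad r_R*\mu=\rho_R,\qquad q_R=r_R*\tilde\mu .
\]
Note that $\hat q_R=\zeta(\cdot/R)\kappa$ and that $(\rho_R)$ is an approximate identity.

In the main result, infinite divisibility is replaced by a representation of L\'evy--Khintchine type which may change from one cube $I_n$ to the next.

\begin{theorem}\label{main}
Let $\mu$ be any law on $\R^d$ with $E|X|<\infty$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $g\in BL$, some $h\in L^1_u$ satisfies (\ref{stein}) for a.e.\ $\theta$.
\item[(ii)] For every $g\in H$, some $h\in L^2_u$ satisfies (\ref{stein}) for a.e.\ $\theta$.
\item[(iii)] $\hat\mu$ has no zeros, and there are a finite positive measure $\omega$ and functions $a_n:\R^d\to\mathbb C^d$, $n\in\Z^d$, such that
\[
\kappa(t)=\int e^{it\cdot x}a_n(x)\,\omega(dx)\quad(t\in I_n),\qquad
\sup_n\br n^{-2}\int|a_n|^2d\omega<\infty .
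\]
\end{enumerate}
In that case $K(g):=T_\kappa g$ is the only solution in $L^1_u$. The map $K$ is linear, commutes with translations, and is bounded from $H$ to $L^2_u$.

If moreover $EX=0$ and $E|X|^2<\infty$, a unique solution $K(g)\in L^1_u$ exists whenever $\nabla g\in L^2_u$, in particular for every Lipschitz $g$, and
\[
\|K(g)\|_{(2)}\le C(\mu)\|\nabla g\|_{(2)}.
\]
\end{theorem}

The difficult implication is (i)$\Rightarrow$(iii). Its pattern, which is to truncate a random sum and absorb the remainder, comes from a well-known proof of Grothendieck's inequality (\cite[Chapter 1]{DJT}). Here a gradient has to be truncated, and for this we use the Lipschitz truncation of Acerbi and Fusco (\cite{AF}).

\begin{proof}
If $\omega\le\omega'$, then $a\omega=a'\omega'$ with $\|a'\|_{L^2(\omega')}\le\|a\|_{L^2(\omega)}$. Hence, by Theorem~\ref{prelim}, (iii) says that $\hat\mu$ has no zeros and that $A(\kappa_j)<\infty$ for each coordinate $j$. We argue one coordinate at a time and omit the index. Clearly (ii) implies (i).

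\smallskip
(iii)$\Rightarrow$(ii). Take $\sigma=\kappa$ in Theorem~\ref{prelim}. Comparing Fourier transforms gives $\mu*k_n=\tilde\mu*\eta_n$. So, for finite $\Lambda$,
\[
\mu\star\sum_{n\in\Lambda}k_n\star g=\tilde\mu\star\sum_{n\in\Lambda}\eta_n\star g .
\]
As $\Lambda\uparrow\Z^d$, the two sums stay bounded in $L^2_u$ and converge in $L^2_{\rm loc}$, to $T_\kappa g$ and to $T_1g=g$ respectively. By Minkowski's inequality and dominated convergence, such convergence is preserved by $\nu\star{}$, for any finite measure $\nu$. Thus $\mu\star T_\kappa g=\tilde\mu\star g$ a.e., and (\ref{weighted}) gives the norm bound.

If $h\in L^1_u$ and $\mu\star h=0$ a.e., then $\rho_R\star h=r_R\star(\mu\star h)=0$ for all $R$, and so $h=0$. This proves uniqueness, from which linearity and translation invariance follow.

\smallskip
(i)$\Rightarrow$(iii). {\it Step 1: there are no zeros.} Put $\|u\|_*=\sum_{k\in\Z^d}\sup_{k+Q}|u|$. If $u$ is a Schwartz function and $h$ corresponds to $g$, then
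\[
\Big|\int u\,(\tilde\mu\star g)\Big|=\Big|\int(u*\mu)\,h\Big|\le\|u*\mu\|_*\|h\|_{(1)} .
\]
Apply the Banach--Steinhaus theorem to the functionals on $BL$ indexed by the $u$ with $\|u*\mu\|_*\le1$. It yields $B_0$ such that, for all $u$ and $g$,
\[
\Big|\int u\,(\tilde\mu\star g)\Big|\le B_0\|u*\mu\|_*\|g\|_{BL}.
\]
Take $g=e_t$ and $u=e_{-t}\gamma_\epsilon$, where $\gamma_\epsilon$ is the $N(0,\epsilon^{-2}I)$ density. The left side is the modulus of a partial derivative of $\hat\mu$ at $t$, while
\[
\|u*\mu\|_*\le|\hat\mu(t)|\,\|\gamma_\epsilon\|_*+\int\|\gamma_\epsilon(\cdot-x)-\gamma_\epsilon\|_*\,\mu(dx).
\]
As $\epsilon\to0$, $\|\gamma_\epsilon\|_*\to1$, and the last integrand is uniformly bounded and tends to $0$ for each $x$. Therefore $|\nabla\hat\mu(t)|\le C\br t|\hat\mu(t)|$. Since $\hat\mu(0)=1$, Gronwall's lemma along rays shows that $\hat\mu$ never vanishes.

{\it Step 2: regularization.} We have $q_R\star g=r_R\star(\mu\star h)=\rho_R\star h$, so $\|q_R\star g\|_{(1)}\le\|\rho_1\|_1\|h\|_{(1)}$. A second use of the Banach--Steinhaus theorem gives $B$ with
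\begin{equation}\label{B}
\|q_R\star g\|_{(1)}\le B\|g\|_{BL},\qquad g\in BL,\ R\ge1 .
\end{equation}
Let $A_R=A(\hat q_R)$. It is finite, as one sees by taking $\omega$ proportional to $|q_R|\,dx$. Since $\hat q_R$ has compact support, $T_{\hat q_R}g=q_R\star g$. It suffices to prove $A_R\le CB$, because (\ref{square}) involves finitely many cubes, on which $\hat q_R=\kappa$ for large $R$. In the next two steps $C$ depends only on $d$.

{\it Step 3: randomization.} Let $v_n\in\mathcal S_n$ be a finite family with $\sum_n|v_n|^2\le1$ everywhere. Let
\[
g=\sum_n\epsilon_n\br n^{-1}v_n,\qquad \Gamma=|g|+|\nabla g|,
\]
where the $\epsilon_n$ are independent symmetric signs, with expectation $\mathbb E$. By (\ref{bern}) and Minkowski's inequality,
\begin{equation}\label{grad}
\sup_x\sum_n\br n^{-2}|\nabla v_n(x)|^2\le C .
\end{equation}
Khintchine's inequality then gives $\sup_x\mathbb E\,\Gamma(x)^4\le C$. Now apply (\ref{bern}) at the origin to $q_R\star v_n$, whose value there is $\hat q_R[v_n]$. Using the inequalities of Minkowski and Khintchine again, we obtain
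\begin{align}
\Big(\sum_n\br n^{-2}|\hat q_R[v_n]|^2\Big)^{1/2}
&\le C\int w\,\Big(\sum_n\br n^{-2}|q_R\star v_n|^2\Big)^{1/2}\nonumber\\
&\le C\int w\;\mathbb E|q_R\star g|
\le C\sup_a\mathbb E\int_{a+Q}|q_R\star g| .\label{rand}
\end{align}

{\it Step 4: truncation.} Let $\Gamma^*(x)$ be the supremum of the averages of $\Gamma$ over the balls centered at $x$ of radius at most $1$. Then $\Gamma\le\Gamma^*$, and the Hardy--Littlewood inequality in $L^4$ gives $\sup_a\mathbb E\int_{a+Q}(\Gamma^*)^4\le C$. Moreover,
\[
|g(x)-g(y)|\le C|x-y|\big(\Gamma^*(x)+\Gamma^*(y)\big),\qquad x,y\in\R^d .
\]
For $|x-y|\le1/2$ this is the standard pointwise inequality for Sobolev functions (see \cite{AF}, \cite{Ha}), and otherwise it follows from $|g|\le\Gamma^*$.

Fix $\lambda>0$. On the closed set $\Omega=\{\Gamma^*\le\lambda\}$, $g$ is bounded by $\lambda$ and is $C\lambda$--Lipschitz. Extend its restriction to a function $g^\flat$ with $\|g^\flat\|_{BL}\le C\lambda$, and put $g^\sharp=g-g^\flat$. Both $g^\sharp$ and $\nabla g^\sharp$ vanish a.e.\ on $\Omega$. Off $\Omega$, we have $|g^\sharp|+|\nabla g^\sharp|\le C\Gamma^*\le C(\Gamma^*)^2/\lambda$. Hence
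\[
\sup_a\mathbb E\,J_{g^\sharp}(a)\le C\lambda^{-2}.
\]
Apply (\ref{B}) to $g^\flat$ and (\ref{weighted}) to $g^\sharp$. The weight $W$ does not depend on the signs, and so, for every $a$,
\[
\mathbb E\int_{a+Q}|q_R\star g|
\le CB\lambda+A_R\Big(\int\mathbb E\,J_{g^\sharp}(a+x)\,W(x)\,dx\Big)^{1/2}
\le CB\lambda+\frac{CA_R}\lambda .
\]
Insert this in (\ref{rand}) and take the supremum over the families $(v_n)$. The result is $A_R\le CB\lambda+CA_R/\lambda$. As $A_R<\infty$, the choice $\lambda=2C$ gives $A_R\le4C^2B$, and (iii) follows.

\smallskip
It remains to prove the last assertion. Let $\nabla g\in L^2_u$ and $\bar g=\rho_1\star g$. From $\|g(\cdot+x)-g\|_{(2)}\le|x|\,\|\nabla g\|_{(2)}$ we get $\|g-\bar g\|_H\le C\|\nabla g\|_{(2)}$. The function $\bar g$ is smooth and Lipschitz. Let $U$ be uniform on $[0,1]$ and independent of $X$, and define a finite matrix valued measure by $Z(\cdot)=E[XX^{T};UX\in\cdot\,]$. Since $EX=0$,
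\[
EX\bar g(X+\theta)=EXX^T\nabla\bar g(UX+\theta)=\mu\star\big((Z*r_1)\star\nabla g\big)(\theta).
\]
Therefore
\begin{equation}\label{ext}
K(g)=K(g-\bar g)+(Z*r_1)\star\nabla g
\end{equation}
is a solution with the stated bound.
\end{proof}

Asking for bounded solutions, as in \cite{AH}, amounts to asking for one representation valid at all frequencies. The proof follows the usual pattern of representation theorems for operators commuting with translations (see \cite{BE}).

\begin{theorem}\label{bounded}
Let $E|X|<\infty$. For every $g\in BL$ some bounded $h$ satisfies (\ref{stein}) for a.e.\ $\theta$ if and only if $\hat\mu$ has no zeros and
\begin{equation}\label{global}
\kappa(t)=\hat N_0(t)+i\sum_{l=1}^dt_l\hat N_l(t),\qquad t\in\R^d,
\end{equation}
for some finite vector measures $N_0,\dots,N_d$. In that case $K(g)=N_0\star g+\sum_lN_l\star\partial_lg$ on $BL$. If moreover $EX=0$ and $E|X|^2<\infty$, then $K(g)$ is bounded for every Lipschitz $g$.
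\end{theorem}

\begin{proof}
Suppose that bounded solutions exist. Then $\hat\mu$ has no zeros by Theorem~\ref{main}, and $|\int gq_R|=|\int h\rho_R|\le\|\rho_1\|_1\|h\|_\infty$. By the Banach--Steinhaus theorem, $|\int gq_R|\le B\|g\|_{BL}$ for all $R$. Embed the Schwartz space in $C_0(\R^d)^{d+1}$ by $g\mapsto(g,\nabla g)$. The theorems of Hahn--Banach and Riesz give measures $N_l^R$, of total variation bounded in $R$, such that
\[
\int gq_R=\int g\,dN_0^R+\sum_l\int\partial_lg\,dN_l^R .
\]
Let $N_l$ be their weak$^*$ limits along a sequence $R\to\infty$. Taking $g=\hat u$, with $u\in C_c^\infty$ arbitrary, gives (\ref{global}).

Conversely, assume (\ref{global}) and let $h=N_0\star g+\sum_lN_l\star\partial_lg$. Since $\rho_R\star\partial_lg=-(\partial_l\rho_R)\star g$, both $\rho_R\star\mu\star h$ and $\rho_R\star\tilde\mu\star g$ have the form $k\star g$ with $k\in L^1$. By (\ref{global}), the two kernels have the same Fourier transform. Letting $R\to\infty$ gives (\ref{stein}) a.e. The last claim follows from (\ref{ext}), because $g-\bar g\in BL$ when $g$ is Lipschitz.
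\end{proof}

\begin{remark}\label{every}
For Lipschitz $g$ as in these theorems, the right side of (\ref{stein}) is continuous in $\theta$. So (\ref{stein}) holds for {\it every} $\theta$ as soon as $\mu\star h$ is continuous. This is the case if $h$ is bounded and continuous, or if $h$ is bounded and $\mu$ has a density.

It is also the case if $h\in L^2_u$ and $\mu$ has a density $f\le C\br x^{-\alpha}$, $\alpha>d$. Indeed, $\sum_k(f\mathbf 1_{k+Q})\star h$ is then a uniformly convergent series of continuous functions. For such $f$ we have in addition $\sup_\theta E|h(X+\theta)|^2\le C\|h\|_{(2)}^2$. In the other direction, if $P(X\in[-r,r]^d)\ge1/2$, then
\begin{equation}\label{loc}
\int_{a+Q}|h|\le2\int_{a+[-r,r+1]^d}E|h(X+\theta)|\,d\theta .
\end{equation}
Consequently, for such a density with finite variance, {\it condition (iii) holds if and only if every estimator $x+G(x)$, with $G$ bounded and Lipschitz, has an unbiased risk estimate whose variance is bounded in $\theta$.} The estimate is $E|X|^2+|G|^2+2\sum_jK(G_j)_j$. For the converse, take $G$ with only one nonzero coordinate.
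\end{remark}

\begin{remark}
If $\mu$ is infinitely divisible, with a finite mean, Gaussian covariance $\Sigma$ and L\'evy measure $\nu$, then
\[
\kappa(t)=EX+i\Sigma t+\int x(e^{it\cdot x}-1)\,\nu(dx).
\]
Writing $e^{it\cdot x}-1=it\cdot x\int_0^1e^{iut\cdot x}du$ for $|x|\le1$ puts this in the form (\ref{global}). Theorem~\ref{bounded} then gives
\[
K(g)=g\,EX+\Sigma\nabla g+\int\big(g(\cdot+x)-g\big)\,x\,\nu(dx),
\]
which is continuous when $\Sigma=0$. With Remark~\ref{every}, we recover the identities of \cite{ArH1} and \cite{ArH2} and, by truncating $g$, that of \cite{AH}.
\end{remark}

\begin{remark}\label{complete}
In \cite{AH} the operator $K$ is defined through the uniqueness of $h$. Under such uniqueness, the uniformity in (i) is automatic. Let $\mu$ have a density, and let $\mathcal E$ be the space of those $h$ for which $E|h(X+\theta)|$ is locally bounded in $\theta$. Suppose that the location family is complete, in the sense that $h\in\mathcal E$ and $\mu\star h\equiv0$ imply $h=0$ a.e. {\it If each $g\in BL$ has some $h\in\mathcal E$ satisfying (\ref{stein}) for all $\theta$, then (iii) holds.}

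Indeed, by (\ref{loc}) and Fatou's lemma, $\mathcal E$ is a Fr\'echet space for the seminorms $\sup_{|\theta|\le r}E|h(X+\theta)|$. By uniqueness, the map $g\mapsto h$ is linear, has a closed graph and commutes with translations. The closed graph theorem gives $E|h(X)|\le B\|g\|_{BL}$. Translating $g$, we get $\sup_\theta E|h(X+\theta)|\le B\|g\|_{BL}$, and (i) follows from (\ref{loc}).
\end{remark}

\noindent{\sc Examples.}
1. Let $E|X|<\infty$, let $\hat\mu$ have no zeros, and put $s=\lfloor d/2\rfloor+1$. Suppose that, outside a compact set, $\kappa$ is of class $C^s$ and
\[
|\partial^\alpha\kappa(t)|\le C\br t,\qquad|\alpha|\le s .
\]
Then (iii) holds. To see this, let $\chi\in C_c^\infty$ equal $1$ on $I_0$. For large $|n|$, Plancherel's theorem gives $\kappa\chi(\cdot-n)=\hat b_n$ with $\int|b_n|^2\br x^{2s}dx\le C\br n^2$. We can thus take $\omega=\br x^{-2s}dx$ and $a_n=\br x^{2s}b_n$. The remaining cubes are handled by adding $|q_R|\,dx$ to $\omega$, with $R$ large.

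On the line, it is therefore enough that $(\log\hat\mu)'$ and $(\log\hat\mu)''$ be continuous and $O(|t|)$ at infinity. For the laws of \cite{AH}, $-(\log\hat\mu)''$ is bounded and positive definite.

\medskip\noindent
2. By the Cauchy--Schwarz inequality, (iii) implies
\begin{equation}\label{equi}
\lim_{s\to0}\,\sup_t\,\br t^{-1}|\kappa(t+s)-\kappa(t)|=0 .
\end{equation}
This settles the case of the contaminated normal law $(1-p)N(0,\Sigma_0)+pN(0,\Sigma_1)$, $0<p<1$. With $D=\Sigma_1-\Sigma_0$,
\[
\kappa(t)=i\Sigma_0t+i\pi(t)Dt,\qquad\pi(t)=\frac{p}{p+(1-p)e^{t\cdot Dt/2}} .
\]
If $D\ge0$, then $\pi$ is a Schwartz function of the projection of $t$ on the range of $D$. It is thus the Fourier transform of a finite measure, and (\ref{global}) holds. The case $D\le0$ is symmetric. If $D$ is indefinite, choose $\xi$ with $\xi\cdot D\xi=0$ and $D\xi\ne0$. As $r\to\infty$, $\kappa(r\xi+s)/r$ tends to $i\Sigma_0\xi$ when $s\cdot D\xi>0$, and to $i\Sigma_1\xi$ when $s\cdot D\xi<0$. This contradicts (\ref{equi}). Hence {\it (iii) holds exactly when $\Sigma_1-\Sigma_0$ is semidefinite.}

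\medskip\noindent
3. For the uniform law on $(-1,1)$, $\hat\mu$ has zeros. So the bounded solution found in \cite{AH} for soft thresholding has no analogue in $L^1_u$ for a general $g\in BL$. This family is not complete, and we make no claim about solutions outside $L^1_u$.

\medskip
Let us turn to a family in which both criteria are needed in their exact form. Let $d=1$ and $X=\sqrt V\,Y$, where $Y$ is standard normal, $V\ge0$ is independent of $Y$, and $EV<\infty$. Let $v_*$ be the left endpoint of the support of $V$, and put
\[
F(\epsilon)=P(V\le v_*+\epsilon),\qquad L(\epsilon)=\log\log\big(e/F(\epsilon)\big).
\]
Recall that a law is quasi-infinitely divisible if its Fourier transform is a quotient of two infinitely divisible ones (\cite{LPS}). Berger (\cite{Be}) proved this property for mixtures in which $V$ has an atom at $v_*$. Far less mass near $v_*$ is needed here.

\begin{theorem}\label{mix}
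Let $X=\sqrt V\,Y$ be as above.
\begin{enumerate}
\item If $\int_0^1L(\epsilon)\,d\epsilon<\infty$, then (\ref{global}) holds.
\item If $\int_0^1\epsilon L(\epsilon)^2d\epsilon<\infty$, then (iii) holds.
\item For each $\gamma\ge0$ there is such a law, with density $f\asymp\br x^{-5}$ and with $L(\epsilon)=O(\epsilon^{-1}|\log\epsilon|^{-\gamma})$ as $\epsilon\to0$, which is not quasi-infinitely divisible and for which
\[
(\ref{global})\iff\gamma>1,\qquad\qquad\text{(iii)}\iff\gamma>1/2 .
\]
When $\gamma\le1/2$, some estimator $x+g(x)$, with $g\in BL$ real, has no unbiased risk estimate at all.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P_t$ and $E_t$ refer to the law of $V$ tilted by $e^{-Vt^2/2}$. Since $\hat\mu(t)=Ee^{-Vt^2/2}>0$, we have $\kappa(t)=itm(t)$, where $m(t)=E_tV$. For $t>0$ and nondecreasing $\phi$ of polynomial growth,
\[
\frac d{dt}E_t\phi(V)=-t\,\mathrm{Cov}_t(\phi(V),V)\le0 .
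\]
Thus $\delta=m-v_*$ is even, nonnegative and nonincreasing on $[0,\infty)$. Also $|\delta'(t)|\le tE_tV^2$, which is at most $Ct$ for $t\ge1$ and at most $C/t$ for $0<t\le2$.

\smallskip
1 and 2. Let $p=1$ in the first case and $p=2$ in the second. The function $z\mapsto-\log Ee^{-z(V-v_*)}$ is concave, vanishes at $0$, and has derivative $\delta(t)$ at $z=t^2/2$. It is at most $z\epsilon+\log(1/F(\epsilon))$. Hence
\[
\delta(t)\le\epsilon+2t^{-2}\log(1/F(\epsilon)),
\]
and in particular $\delta(t)\to0$ as $t\to\infty$. For $j\ge0$ let $\tau_j=2^{2^j}$ and $c_j=\delta(\tau_j)$. If $c_j>2\epsilon$, with $\epsilon\le1$, the last display gives $2^j\le L(\epsilon)+\log(2/\epsilon)$. Therefore
\begin{align*}
\sum_j2^{jp}\min(c_j/2,1)^p&=\int_0^1p\epsilon^{p-1}\sum_{j:\,c_j>2\epsilon}2^{jp}\,d\epsilon\\
&\le2p\int_0^1\epsilon^{p-1}\big(L(\epsilon)+\log(2/\epsilon)\big)^pd\epsilon<\infty,
\end{align*}
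and so $\sum_j(2^jc_j)^p<\infty$.

Let $\delta_j=\min(\delta,c_j)-\min(\delta,c_{j+1})$. This even Lipschitz function is constant on $[0,\tau_j]$, nonincreasing on $[\tau_j,\tau_j^2]$, and zero afterwards. Hence $\delta_j=\hat\nu_j$, where
\[
|\nu_j(x)|\le c_j\min(\tau_j^2,|x|^{-1}),\qquad\int x^2|\nu_j|^2dx\le\int|\delta_j'|^2\le C\tau_j^2 .
\]
Use the first bound for $|x|\le\tau_j^4$, and the second with the Cauchy--Schwarz inequality elsewhere. This gives $\|\nu_j\|_1\le C(2^jc_j+\tau_j^{-1})$, so that $\sum_j\|\nu_j\|_1^p<\infty$. The function $it(\delta(t)-c_0)^+$ is Lipschitz with compact support, and so equals $\hat N_0$ for some $N_0\in L^1$. Altogether,
\[
\kappa(t)=\hat N_0(t)+it\Big(v_*+\sum_j\hat\nu_j(t)\Big).
\]
For $p=1$ this is (\ref{global}).

For $p=2$, let $v_n\in\mathcal S_n$ satisfy $\sum_n|v_n|^2\le1$, and put $u_n=v_n'/\br n$. By (\ref{grad}), $\sum_n|u_n|^2\le C$. On a given $I_n$ at most two of the $\delta_j$ are nonconstant, and the others add up to at most $c_0$. Thus
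\[
\br n^{-2}|\kappa[v_n]|^2\le C\Big(\Big|\int v_nN_0\Big|^2+|u_n(0)|^2+\sum_j\Big|\int u_n\nu_j\Big|^2\Big).
\]
Summing over $n$ and using Minkowski's inequality gives $A(\kappa)^2\le C(1+\sum_j\|\nu_j\|_1^2)<\infty$.

\smallskip
3. For $k\ge1$ let
\[
b_k=1+4^{-k},\qquad\Delta_k=b_k-b_{k+1},\qquad t_k=\lceil\exp(4^kk^{-\gamma})\rceil .
\]
Let $P(V=b_k)=p_k$, where $p_{k+1}=p_k\exp(-\Delta_kt_k^2/2)$ and $\sum_kp_k=1/2$. Give the remaining mass the density $4v^{-3}$ on $[2,\infty)$. Then $v_*=1$ and $EV<\infty$. Moreover $f\asymp\br x^{-5}$, because $\int_2^\infty v^{-7/2}e^{-x^2/(2v)}dv\asymp\br x^{-5}$.

From now on $k$ is large, and in particular $t_{k+1}\ge t_k^2$. For $4^{-k-1}\le\epsilon<4^{-k}$ we have $F(\epsilon)\ge p_{k+1}\ge p_1e^{-t_k^2}$, which gives the bound on $L$. By parts 1 and 2, (\ref{global}) holds if $\gamma>1$, and (iii) holds if $\gamma>1/2$.

For the converses, we first show that $m$ nearly jumps at $t_k$:
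\begin{equation}\label{jump}
m(t_k-s)-m(t_k+s)\ge\Delta_k/2,\qquad\tfrac12t_k^{-1/2}\le s\le1 .
\end{equation}
The ratio $P_{t_k}(V=b_{j+1})/P_{t_k}(V=b_j)$ equals $\exp(\Delta_j(t_k^2-t_j^2)/2)$. It is at least $2$ for $j<k$, equal to $1$ for $j=k$, and at most $1/2$ for $j>k$. Also $P_t(V\ge2)\le P_t(V=b_1)/p_1$. Hence the function
\[
\ell_k(t)=\log\frac{P_t(V\le b_{k+1})}{P_t(V\ge b_k)}
\]
satisfies $|\ell_k(t_k)|\le C$. Furthermore,
\[
\ell_k'(t)=t\big(E_t[V\mid V\ge b_k]-E_t[V\mid V\le b_{k+1}]\big)\ge t\Delta_k ,
\]
and $\Delta_kt_k^{1/2}\to\infty$. So $P_t(V\ge b_k)$ is at least $3/4$ at $t=t_k-s$ and at most $1/4$ at $t=t_k+s$. Now $m(t)=\int_0^\infty P_t(V>v)\,dv$. The integrand is nonincreasing in $t$ and equals $P_t(V\ge b_k)$ for $b_{k+1}\le v<b_k$. This proves (\ref{jump}).

Let $\psi\in C_c^\infty(-1,1)$ be even, nonincreasing on $[0,1]$ and equal to $1$ on $[0,1/2]$. Put $\psi_k(s)=\psi(t_k^{1/4}s)-\psi(t_k^{1/2}s)\ge0$, and
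\[
y_k(x)=\int\frac{\psi_k(s)}s\,e^{i(t_k+s)x}ds .
\]
Then $y_k\in\mathcal S_{t_k}$, and $|y_k(x)|$ is the modulus of the integral of $\hat\psi$ between $t_k^{-1/2}x$ and $t_k^{-1/4}x$. These intervals do not overlap, so $\sum_k|y_k|\le\|\hat\psi\|_1$. By (\ref{bern}), $\sum_k\br{t_k}^{-1}|y_k'|\le C$ as well. On the other hand, $\int_0^\infty\psi_k(s)\,ds/s=\frac14\log t_k$, and (\ref{jump}) gives
\[
|\kappa[y_k]|=\Big|\int(t_k+s)m(t_k+s)\frac{\psi_k(s)}s\,ds\Big|
\ge\frac{t_k\Delta_k\log t_k}8-2EV\ge c\br{t_k}k^{-\gamma},
\]
for some $c>0$. Under (iii), inequality (\ref{square}) now forces $\sum_kk^{-2\gamma}<\infty$. Under (\ref{global}), we have $\kappa[y_k]=\int y_k\,dN_0+\int y_k'\,dN_1$, which forces $\sum_kk^{-\gamma}<\infty$.

Next, since $(\log\hat\mu)'=-tm$, (\ref{jump}) also gives
\[
\log\hat\mu(t_k+1)+\log\hat\mu(t_k-1)-2\log\hat\mu(t_k)\ge t_k\Delta_k/4-EV\longrightarrow\infty .
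\]
For an infinitely divisible law, this second difference of $\log|\hat\mu|$ at $t$ equals $-\Sigma-2\int\cos(tx)(1-\cos x)\,\nu(dx)$, which is bounded in $t$. It is then bounded for a quotient of two such transforms too. So our law is not quasi-infinitely divisible.

Finally, $f\asymp\br x^{-5}$ implies $E|h(X+\theta)|\le C\br\theta^5E|h(X)|$, so that $\mathcal E=L^1(\mu)$. Let $h\in\mathcal E$ satisfy $\mu\star h\equiv0$. The function $\hat\mu$ is positive, and smooth away from $0$. So any $u$ with $\hat u\in C_c^\infty(\R\setminus\{0\})$ can be written $u=r*\mu$, with $r$ a Schwartz function, and $\int uh=\int r\,(\mu\star h)=0$. The tempered distribution $h$ thus has spectrum in $\{0\}$, and is a polynomial. As $\mu\star h$ has the same leading term, $h=0$. The family is therefore complete. If $\gamma\le1/2$, Remark~\ref{complete} provides $g\in BL$ for which (\ref{stein}) has no solution in $L^1(\mu)$. Passing to its real or imaginary part, we may take $g$ real. If $S$ were an unbiased estimate of the risk of $x+g(x)$, then $(S-EX^2-g^2)/2$ would be such a solution.
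\end{proof}

\begin{remark}
The application behind \cite{AH} is the choice of wavelet thresholds from the data, as in SureShrink (\cite{DJ}). Condition (iii) is suited to it. It is stable under convolution, since the symbols $\kappa$ add, and under dilations, since (i) is. So it passes from independent errors to the noise in each wavelet coefficient. For $n$ independent copies of a noise as in Remark~\ref{every}, and a fixed bounded Lipschitz $g$ applied to each coordinate, the risk estimate has variance $O(n)$, uniformly in the signal.

Our negative results concern the Lipschitz class as a whole, and a particular rule may escape them. For soft thresholding, $g'=-\mathbf 1_{[-\lambda,\lambda]}$ is in $L^2$. For any Gaussian scale mixture with $EV<\infty$, we have $\tilde\mu\star g=Z\star g'$, where $\hat Z=m\hat\mu$ and $0\le m\le EV$. By Plancherel's theorem, the Fourier multiplier $m$ maps $g'$ to a solution of (\ref{stein}) with $\|h\|_2\le EV\sqrt{2\lambda}$.
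\end{remark}

\end{document}
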